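# On the Dependency Spectrum of Erasure Codes: Sharp Correlation Limits for Linear and Large-Alphabet Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirani and Pradhan bounded the correlation between two distributed functions in terms of their dependency spectra. To turn this into a tradeoff between communication and cooperation, one must know which spectra a good code can have. We study this question for uniform sources under independent erasures. We prove a lower bound on the decoder's equivocation that is linear in the spectrum and holds for each individual encoder. For additive (linear) encoders it has no error term. For arbitrary encoders, its error per symbol vanishes as the alphabet grows, uniformly in the blocklength. Regular and rateless random codes attain the bound.

For additive encoders, and for all encoders in the large-alphabet limit, we deduce the exact correlation-overhead tradeoff of rateless codes. At capacity it is the generating function of the ideal soliton distribution. For the same classes, we show that effective length exactly $k$ is optimal for compression at rate $d/k$, $3\le d<k$, at the equivocation of the $(d,k)$-regular ensemble, for erasure probabilities at or above its threshold and sufficiently correlated sources. We also show that no parity-check matrix with the size and density of such an ensemble beats its erasure threshold.

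## I. Introduction

Two agents observe correlated sequences and encode them separately. Each encoder must convey its own sequence efficiently. To cooperate, the agents also want their outputs to agree as often as possible. The first goal calls for functions of many symbols, and the second for functions of few.

Gács and Körner [3] and Witsenhausen [4] showed that processing long blocks does not create common information. Shirani and Pradhan [1] refined Witsenhausen's bound:

*The component of a function with effective length $k$ retains at most a fraction $\rho^k$ of its correlation, where $\rho$ is the correlation of the symmetric source pair.*

They proposed using this to characterize the communication-cooperation tradeoff. In [2] they showed that single-letter random codes have only the effective lengths one and infinity, and that intermediate lengths can do better. An exact tradeoff needs one more ingredient: a sharp restriction on the spectrum of *every* good code.

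Earlier restrictions are of two kinds.

- Gallager's bound [5], extended by Sason and Urbanke [6], holds for every linear code but does not match the known constructions. At design rate $1/2$ and average check weight $6$, it limits the correctable erasure probability to $0.4913$. Nonlinear local encoders were studied in [7].
- The replica formula is exact for erasures, but it describes random ensembles [8]–[10]. For the $(3,6)$-regular ensemble it gives the threshold $0.48815$.

In this paper we show that, under erasures, a form of the replica formula is a converse for each individual encoder. No randomness, girth or regularity is assumed. In the example above, $0.48815$ is therefore the true limit.

The argument has three steps. First, we remove the outputs one at a time and replace each by randomly revealed source symbols. Harris's inequality [14] shows that an output is worth the most when the decoder's knowledge of its inputs is independent. Second, we show that an arbitrary function on a large alphabet has a local effective length that is controlled by its dependency spectrum. Last, we combine the resulting bound with that of [1].

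Several ideas are borrowed. Replacing checks by single-symbol observations is the idea of the interpolation method for ensembles [8]. A non-asymptotic bound of replica type for a Gaussian matrix model appears in [12]. Our rateless converse, in the additive case, can also be derived from the concavity theorem of [13]. The second step uses Bourgain's idea of small sets that boost a probability [15], and the global hypercontractivity of [16].

Section II gives the notation, and Section III develops the tools. Section IV contains the main results, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation

Let $Q$ be a power of two, and let $\mathbb F$ be the field with $Q$ elements. Entropies are in base $Q$, and $[n]=\{1,\dots,n\}$.

The source $X$ is uniform on $\mathbb F^n$, and $X_A=(X_i)_{i\in A}$. The second agent observes $Y$. Independently for each $i$, $Y_i=X_i$ with probability $\rho\in(0,1)$, and otherwise $Y_i$ is a fresh uniform symbol. For $Q=2$, this is the symmetric binary pair with crossover probability $(1-\rho)/2$.

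Every real function $h$ of $X$ has an orthogonal decomposition $h=\sum_{A\subseteq[n]}h_A$, determined by $\mathbb E[h|X_A]=\sum_{B\subseteq A}h_B$ [1], [17]. We write $h^{\le k}=\sum_{|A|\le k}h_A$ and $\|h\|^2=\mathbb E h^2$. Finally,
$$\Lambda(q)=q+(1-q)\ln(1-q)=\sum_{l\ge2}\frac{q^l}{l(l-1)}$$
is the generating function of the limiting ideal soliton distribution [11].

## III. The *Value* of an Effective Length

**Definition 1.** A function $e(x)=\sum_i c_ix_i$, $c_i\in\mathbb F$, is *additive*. Its *effective length* is the number of nonzero $c_i$. For arbitrary $e:\mathbb F^n\to\mathbb F$, let $e_{v,A}$ be the $A$-component of $\mathbb 1\{e=v\}$. The *dependency spectrum* of $e$, grouped by length, is
$$\mathbf P_l(e)=\sum_{v\in\mathbb F}\ \sum_{|A|=l}\|e_{v,A}\|^2,\qquad l\ge 0.$$
These numbers sum to one.

We measure the agreement of two functions by
$$\operatorname{corr}(e,f)=\frac{Q\,P(e(X)=f(Y))-1}{Q-1}.$$
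For $Q=2$ this is $1-2P(e(X)\ne f(Y))$. We need the bound of [1] in the following form.

**Proposition 1.** *For all $e,f$, we have $\operatorname{corr}(e,f)\le\frac12\sum_l\rho^l(\mathbf P_l(e)+\mathbf P_l(f))$. If $e,f$ are additive and $e$ has effective length $k$, then $\operatorname{corr}(e,f)=\rho^k\,\mathbb 1\{e=f\}$.*

*Proof.* We have $\operatorname{corr}(e,f)\le P(e(X)=f(Y))=\sum_{v,A}\rho^{|A|}\langle e_{v,A},f_{v,A}\rangle$. Now use $2ab\le a^2+b^2$.

For the second claim, note that $Y-X$ is independent of $X$. If $e\ne f$, then $e(X)-f(Y)$ is therefore uniform. If $e=f$, it is zero when none of the $k$ symbols is resampled, and uniform otherwise. ∎

**Definition 2.** An *encoder* is a list $\mathbf e=(e_1,\dots,e_m)$ of functions $\mathbb F^n\to\mathbb F$. Output $j$ reaches the decoder with probability $\theta_j\in(0,1]$. As side information, the decoder sees each $X_i$ with probability $1-p$, where $p\in(0,1]$. These events are independent of each other and of $X$. Let $\mathcal R$ be the set of received outputs and $\mathcal E$ the set of unseen source symbols. The *equivocation* is
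$$\Delta(\mathbf e)=H\big(X\,\big|\,\mathcal E,\mathcal R,X_{\mathcal E^c},(e_j(X))_{j\in\mathcal R}\big).$$

The case $p=1$ is channel coding. The case $\theta_j\equiv1$ is compression with side information, and $\Delta/n$ is then the distortion under block logarithmic loss.

**Definition 3.** For $t\in(0,1]$, let $\varphi_t(x)=x-t-t\ln(x/t)\ge0$. The *value* of the length $k$ is
$$w_k(\theta,t)=\max_{x\in[t,1]^k}\Big\{\theta\Big(1-\prod_{i=1}^k(1-x_i)\Big)-\sum_{i=1}^k\varphi_t(x_i)\Big\},\qquad w_0=0 .$$

Since $\varphi_t(t)=0$, the value is nondecreasing in $k$, and
$$\theta\big(1-(1-t)^k\big)\le w_k(\theta,t)\le\theta. \tag{1}$$

**Lemma 1.**

1. *If $k\ge2$, then $w_k(\theta,t)=\theta(1-(1-x)^k)-k\varphi_t(x)$, where $x$ is the unique solution in $[t,1]$ of $x(1-\theta(1-x)^{k-1})=t$. Moreover $x\le\sqrt t$.*
2. *If $\theta<1$ and $t'=\min\{1,t/(1-\theta)\}$, then $w_k(\theta,t)\le\theta(1-(1-t')^k)$ for all $k$.*

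A general function may use different symbols at different inputs. The next definition allows for this.

**Definition 4.** Fix an integer $K\ge1$, and put $\gamma=2^{-20K}$. For a function $e$ and an input $x$, let $A(x)$ be a smallest set $A$ with
$$|A|\le K,\qquad P\big(e(X)=e(x)\mid X_A=x_A\big)>\gamma .$$
The *local length* is $L(x)=|A(x)|$. If there is no such set, put $A(x)=[n]$ and $L(x)=\infty$.

**Lemma 2.** *For every $e$ and $0\le k\le K$,*
$$\sum_{l\le k}\mathbf P_l(e)\le P(L(X)\le k)+3\cdot2^{-K}.$$

The two lemmas are proved in Appendices A and B.

## IV. Correlation Preservation in Erasure Codes

The main result bounds the equivocation by the total value of the outputs.

**Theorem 1.** *The following hold for every $n$, $Q$, encoder $\mathbf e$ and $t\in(0,1]$.*

1. *If each $e_j$ depends on at most $k_j$ symbols, then*
$$\Delta(\mathbf e)\ge nt\Big(1+\ln\frac pt\Big)-\sum_j w_{k_j}(\theta_j,t).$$
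2. *With no assumption on the functions,*
$$\Delta(\mathbf e)\ge nt\Big(1+\ln\frac pt\Big)-\sum_{j}\sum_l\mathbf P_l(e_j)\,w_l(\theta_j,t)-\delta_Q(t)\Big(n+\sum_j\theta_j\Big),$$
*where*
$$\delta_Q(t)=\min_{K\ge1}\Big\{\frac{44K}{\log_2Q}+(1-t)^K+3\cdot2^{-K}\Big\}.$$

For fixed $t$, $\delta_Q(t)=O(\log\log Q/\log Q)$ as $Q\to\infty$. It does not depend on $n$, $m$ or the encoder.

To show that the bound is sharp, put $y(x)=1-\theta(1-x)^{k-1}$ and
$$U(x)=p\,y(x)^d-\frac{d\theta}{k}\Big(1-(1-x)^k-kx(1-x)^{k-1}\Big).$$
The replica formula for the $(d,k)$-regular ensemble is $D_{d,k}(\theta,p)=\max_{0\le x\le p}U(x)$.

**Theorem 2.** *Let $d,k\ge2$ be integers, $\theta_j\equiv\theta$, and $m\le dn/k$. Suppose $e_j$ depends on $k_j$ symbols.*

1. *If all $k_j\le k$, then $\Delta(\mathbf e)\ge nD_{d,k}(\theta,p)$.*
2. *If $\theta=1$ and $3\le d<k$, the same bound holds whenever $\sum_jk_j\le dn$.*
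3. *There are additive encoders with all $k_j\le k$ and $\Delta(\mathbf e)=nD_{d,k}(\theta,p)+o(n)$.*

For $3\le d<k$, let $p^*_{d,k}$ be the largest $p$ with $D_{d,k}(1,p)=0$. This is the threshold of the regular ensemble under optimal decoding [9].

**Remark 1.** The equivocation of a syndrome encoder equals the conditional entropy of the corresponding linear code on the erasure channel. Hence no sequence of parity-check matrices with at most $dn/k$ rows and $dn$ nonzero entries corrects an erasure probability above $p^*_{d,k}$.

We now return to the two agents. Fix a requirement that *both* of their encoders must meet as $n\to\infty$. Let $C_Q$ be the supremum of the limiting average of $\operatorname{corr}(e_j,f_j)$ over such pairs of encoders. Let $C_Q^{\rm add}$ be the same quantity for additive encoders.

**Theorem 3 (fixed rate).** *Let $3\le d<k$, $\theta_j\equiv1$ and $p^*_{d,k}\le p<1$. Require $m/n\to d/k$ and $\limsup\Delta/n\le D_{d,k}(1,p)$. There is $\rho_0=\rho_0(d,k,p)<1$ such that, for $\rho_0\le\rho<1$,*
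$$C_Q^{\rm add}=\rho^k\ \text{ for every }Q,\qquad \lim_{Q\to\infty}C_Q=\rho^k .$$
*In every optimal sequence of additive encoders, all but $o(n)$ outputs have effective length exactly $k$.*

**Example 1.** Take rate $1/2$ and $p=p^*_{3,6}\approx0.48815$, so that the equivocation must be $o(n)$. For sufficiently correlated sources, the optimal effective length is exactly six. Neither uncoded symbols nor long parities can make up a positive fraction of an optimal additive code.

A *rateless code* is a distribution on functions $\mathbb F^n\to\mathbb F$. The decoder has no side information. It receives $m$ independent draws from the distribution, together with their values at the source. The two agents use a joint distribution on pairs $(e,f)$, and the correlation is averaged over it. In this model we obtain the whole tradeoff.

**Theorem 4 (rateless codes).** *Let $\alpha\ge1$ and $\rho\in(0,1)$. Require that each source be decodable, with vanishing error probability, from $m=(\alpha+o(1))n$ draws. Then, for every $Q$,*
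$$C_Q^{\rm add}=\lim_{Q'\to\infty}C_{Q'}=1-\frac{1-\rho}{\alpha}\Big(1+\ln\frac1{1-\rho}\Big).$$
*At capacity, $\alpha=1$, this equals $\Lambda(\rho)$, and one sequence of additive codes attains it for all $\rho$ at once.*

**Remark 2.** Since $\Lambda(\rho)\to1$ as $\rho\to1$, a capacity-achieving code can preserve almost all of a strong correlation. Since $\Lambda(\rho)=O(\rho^2)$ as $\rho\to0$, an additive one has vanishing weight at length one. Additive codes that use only the lengths one and infinity therefore preserve no correlation at capacity.

Theorems 1–4 are proved in Appendices C–F.

## V. Conclusion

We bounded the equivocation of an encoder under erasures by a linear functional of its dependency spectrum. Together with the bound of [1], this gives exact communication-cooperation tradeoffs for additive encoders, and for arbitrary encoders in the large-alphabet limit.

Three questions remain open. We have not determined $C_Q$ for non-additive encoders on a fixed alphabet, including $Q=2$. At fixed rate, we have shown sharpness only for the regular parameters of Theorems 2 and 3. Finally, we have not treated noise other than erasures.

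## Appendix

### A. Proof of Lemma 1

The partial derivative in $x_i$ of the function in Definition 3 is $t/x_i-y_i$, where
$$y_i=1-\theta\prod_{j\ne i}(1-x_j)\ge1-\theta.$$
It is negative for $x_i>t/(1-\theta)$. So all $x_i\le t'$ at a maximizer, which gives part 2.

For part 1, $x\,y(x)$ is strictly increasing, is at most $t$ at $x=t$, and equals $1$ at $x=1$. So the solution is unique. Since $y(x)\ge x$, it satisfies $x\le\sqrt t$.

By continuity we may assume $\theta<1$ and $t<1$. Consider a maximizer. We have $y_i\ge1-\theta(1-t)>t$, so no $x_i$ equals $1$. Then $y_i<1$, so no $x_i$ equals $t$. Hence $x_iy_i=t$ for all $i$.

Also $(1-x_i)(1-y_i)=\theta\prod_j(1-x_j)$ does not depend on $i$. So the unordered pairs $\{x_i,y_i\}$ all have the same product and sum, and they coincide. For $j\ne i$ we have $y_i\ge1-\theta(1-x_j)>x_j$. This forces $x_j=x_i$. ∎

### B. Proof of Lemma 2

**Step 1.** We use the following form of the level inequality of [16], and include its proof. If $0\le h\le1$ and $\mathbb E[h|X_S]\le\gamma$ whenever $|S|\le k$, then
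$$\|h^{\le k}\|^2\le6^k\gamma^{1/4}\,\mathbb Eh. \tag{2}$$

Let $\chi(X_i)\in\mathbb R^{Q-1}$ list an orthonormal basis of the zero-mean functions of $X_i$. Then $h^{\le k}$ is a multilinear polynomial in the blocks $\chi(X_i)$. Halving every block gives $g=\sum_{|A|\le k}2^{-|A|}h_A$.

Let $a$ be a constant, $b=\langle c,\chi(X_i)\rangle$, and $Z_i$ a standard Gaussian vector. Using $2|ab^3|\le a^2b^2+b^4$, we get
$$\mathbb E(a+b/2)^4\le a^4+6a^2\mathbb Eb^2+\mathbb Eb^4\le\mathbb E(a+\langle c,Z_i\rangle)^4+\mathbb Eb^4 .$$
Applying this conditionally to each block in turn gives $\mathbb Eg^4\le\sum_{|S|\le k}\mathbb E\,G_S^4$. Here $G_S$ is $\sum_{A\supseteq S,|A|\le k}h_A$, with the blocks outside $S$ replaced by independent Gaussian vectors.

Given $X_S$, the polynomial $G_S$ has degree at most $k$ and second moment
$$I_S=\sum_{A\supseteq S,\,|A|\le k}\mathbb E[h_A^2|X_S].$$
Gaussian hypercontractivity [17] gives $\mathbb E[G_S^4|X_S]\le9^kI_S^2$.

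By conditional orthogonality, $I_S$ is at most the conditional second moment of
$$\sum_{A\supseteq S}h_A=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\mathbb E[h|X_{B\cup S^c}].$$
Each term on the right has conditional second moment at most $\mathbb E[h|X_B]\le\gamma$. So $I_S\le4^k\gamma$. Also $\sum_S\mathbb EI_S\le2^k\|h\|^2\le2^k\mathbb Eh$. Together these give $\mathbb Eg^4\le72^k\gamma\,\mathbb Eh$.

Hölder's inequality now yields
$$2^{-k}\|h^{\le k}\|^2\le\mathbb E[hg]\le(\mathbb Eh)^{3/4}(72^k\gamma\,\mathbb Eh)^{1/4}.$$
Since $2\cdot72^{1/4}<6$, this proves (2).

**Step 2.** Put $h^v=\mathbb 1\{e=v,\ L>k\}$, and let $|S|\le k$. If $P(e=v|X_S=x_S)>\gamma$, then $h^v$ vanishes on $\{X_S=x_S\}$. Otherwise its conditional mean there is at most $\gamma$. So (2) applies, and
$$\sum_v\|(h^v)^{\le k}\|^2\le6^K2^{-5K}\le4^{-K}.$$
The remaining functions $\mathbb 1\{e=v,\ L\le k\}$ have total squared norm $P(L\le k)$. By the triangle inequality,
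$$\Big(\sum_{l\le k}\mathbf P_l(e)\Big)^{1/2}\le P(L\le k)^{1/2}+2^{-K}.$$
Squaring completes the proof. ∎

### C. Proof of Theorem 1

For sets $A_1,\dots,A_m\subseteq[n]$, define
$$N(T)=\{j\in\mathcal R:A_j\cap T\ne\emptyset\},\qquad \operatorname{def}=\max_{T\subseteq\mathcal E}\big(|T|-|N(T)|\big).$$
We first bound the mean of this deficiency, and then compare it with the equivocation.

**Step 1.** We show that
$$\mathbb E\operatorname{def}\ge nt\Big(1+\ln\frac pt\Big)-\sum_jw_{|A_j|}(\theta_j,t). \tag{3}$$

Choose $a_j\in\mathbb R^n$ with support $A_j$, with all nonzero entries algebraically independent. The rank of the submatrix with rows $\mathcal R$ and columns $\mathcal E$ is the maximum size of a matching in its support [18]. By König's theorem, this is $|\mathcal E|-\operatorname{def}$. Let $u_1,\dots,u_n$ be the unit vectors. Then $\operatorname{def}$ is the codimension of the span of $\{a_j:j\in\mathcal R\}\cup\{u_i:i\notin\mathcal E\}$.

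For $r\in[0,\infty)^n$, let $V_j(r)$ be the span of a random family. The family contains each $a_l$, $l\le j$, with probability $\theta_l$, and each $u_i$ with probability $1-\exp(-r_i)$, all independently. Put
$$F_j(r)=\mathbb E\operatorname{codim}V_j(r)+t\sum_ir_i,\qquad\Gamma_j=\inf_rF_j(r).$$
Then $\Gamma_0=nt(1+\ln(1/t))$. Taking all $r_i=\ln(1/p)$ gives $\mathbb E\operatorname{def}\ge\Gamma_m-nt\ln(1/p)$. So (3) follows if
$$\Gamma_{j-1}\le\Gamma_j+w_{|A_j|}(\theta_j,t). \tag{4}$$

To prove (4), fix $r$, and relabel so that $A_j=[k]$. Let $W_0=V_{j-1}(r)$. For $i=1,\dots,k$, define the number
$$x_i=\max\{t,\ P(u_i\notin W_{i-1})\}.$$
Obtain $W_i$ from $W_{i-1}$ by adjoining $u_i$ with probability $1-t/x_i$, using a fresh coin.

Step $i$ raises the expected dimension by $x_i-t$. In law, it increases $r_i$ by $\ln(x_i/t)$. Thus $W_k$ is distributed as $V_{j-1}(r')$ for a vector $r'\ge r$, and
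$$F_{j-1}(r')=F_{j-1}(r)-\sum_i\varphi_t(x_i). \tag{5}$$

If $u_i\in W_{i-1}$ for every $i\le k$, then $W_0=W_1=\dots=W_k$. In that case $W_0$ contains $u_1,\dots,u_k$, and hence $a_j$. These $k$ events are increasing functions of independent coins. By Harris's inequality [14], the probability of their intersection is at least the product of their probabilities. Therefore $P(a_j\in W_0)\ge\prod_i(1-x_i)$, and
$$F_{j-1}(r)-F_j(r)=\theta_jP(a_j\notin W_0)\le\theta_j\Big(1-\pr_{i}(1-x_i)\Big). \tag{6}$$
Combining (5) and (6) gives $F_{j-1}(r')\le F_j(r)+w_k(\theta_j,t)$. Taking the infimum over $r$ proves (4).

**Step 2.** For part 1, let $A_j$ be the set of symbols on which $e_j$ depends. Fix $\mathcal E$, $\mathcal R$ and $T\subseteq\mathcal E$. Given $X_{T^c}$, only the received outputs in $N(T)$ can vary. So the conditional entropy of $X$ is at least $|T|-|N(T)|$. Hence $\Delta\ge\mathbb E\operatorname{def}$, and (3) applies.

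**Step 3.** For part 2, fix $K$, and use the sets $A_j(X)$ and lengths $L_j(X)$ of Definition 4. Let $Z_j(x)$ be the number of pairs $(v,B)$ with $(e_j)_{v,B}(x)>\gamma2^{-K}$. The squared norms of these components sum to one, so Markov's inequality gives $\mathbb EZ_j\le2^{42K}$.

Fix $\mathcal E$ and $\mathcal R$. Let $T=T(X)$ attain the deficiency, and put $N=N(T)$. The decoder's observation is determined by the following items, described in order.

1. The sets $T$ and $N$. They cost at most $n+|\mathcal R|$ bits.
2. The symbols $X_{T^c}$ and the outputs in $N$. On average they cost at most $n-\mathbb E_X\operatorname{def}$ symbols.
3. The outputs in $\mathcal R\setminus N$.

Consider $j\in\mathcal R\setminus N$. If $L_j=\infty$, then $T=\emptyset$ and the output is already determined. Otherwise $A_j(X)\subseteq T^c$, and $v=e_j(X)$ satisfies
$$\sum_{B\subseteq A_j(X)}(e_j)_{v,B}(X)>\gamma .$$
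So $(e_j)_{v,B}(X)>\gamma2^{-K}$ for some $B\subseteq T^c$. The list of values $v$ with this property is a function of $(T,X_{T^c})$, and it has at most $Z_j(X)$ members. By Jensen's inequality, item 3 costs at most $\log_2(1+\mathbb EZ_j)\le42K+1$ bits for each $j\in\mathcal R$.

The observation is a function of $X$, so the equivocation is $n$ minus its entropy. Average over $\mathcal E$ and $\mathcal R$, and apply (3) separately for each value of $X$. With $w_\infty(\theta,t)=\theta$, this gives
$$\Delta\ge nt\Big(1+\ln\frac pt\Big)-\sum_j\mathbb E\,w_{L_j}(\theta_j,t)-\frac{n+44K\sum_j\theta_j}{\log_2Q}. \tag{7}$$

Fix $j$. Put $\bar w_l=w_l$ for $l\le K$, and $\bar w_l=\theta_j$ for $l>K$. This sequence is nondecreasing. Summation by parts and Lemma 2 give
$$\mathbb E\,w_{L_j}=\theta_j-\sum_{k=0}^K(\bar w_{k+1}-\bar w_k)P(L_j\le k)\le\sum_l\mathbf P_l(e_j)\bar w_l+3\cdot2^{-K}\theta_j .$$
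By (1), $\bar w_l\le w_l+\theta_j(1-t)^K$. Substituting into (7) proves part 2. ∎

### D. Proof of Theorem 2

**Step 1.** We have
$$U'(x)=d\theta(k-1)(1-x)^{k-2}\big(py^{d-1}-x\big),\qquad y=y(x).$$
The last factor is nonnegative at $0$ and nonpositive at $p$. Hence every maximizer satisfies $x=py^{d-1}$.

If $x=0$, then $D_{d,k}=0$ and the lower bounds are trivial. Otherwise put $t=xy=py^d$. Then $\ln(p/t)=d\ln(x/t)$, and Lemma 1 gives
$$t\Big(1+\ln\frac pt\Big)-\frac dkw_k=t+d(x-t)-\frac{d\theta}k\big(1-(1-x)^k\big)=D_{d,k}(\theta,p). \tag{8}$$
Theorem 1 now proves part 1.

**Step 2.** Let $\theta=1$ and $3\le d<k$. If $x=1$, then $p=1$ and $D_{d,k}=1-d/k$, and part 2 follows from $\Delta\ge n-m$.

For $0<x<1$, we find $a,\beta>0$ such that
$$w_l(1,t)\le a+\beta l\quad\text{for all integers }l\ge0,\text{ with equality exactly at }l=k. \tag{9}$$
Then $\sum_jw_{k_j}\le(dn/k)w_k$, and part 2 follows from Theorem 1 and (8).

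Write $z=1-x$, $\sigma=\ln(1/z)$ and $u=z^k$. Let $\psi(s)=\varphi_t(1-\exp(-s))$. In terms of $\xi=1-\exp(-s)$, we have $\psi'(s)=(1-\xi)(1-t/\xi)$. So $\psi$ is strictly convex for $t\le\xi\le\sqrt t$, and $\psi'(\sigma)=u$.

For $l\ge2$, Lemma 1 gives $w_l=1-\exp(-l\sigma_l)-l\psi(\sigma_l)$, with $\sigma_l$ in this range and $\sigma_k=\sigma$. The tangent inequalities
$$1-\exp(-l\sigma_l)\le1-u+u(l\sigma_l-k\sigma),\qquad\psi(\sigma_l)\ge\psi(\sigma)+u(\sigma_l-\sigma)$$
are both tight only for $l=k$. They give (9) for $l\ge2$, with
$$a=1-u(1+k\sigma)>0,\qquad\beta=u\sigma-\psi(\sigma).$$
The tangent inequality for $\psi$ at $\xi=t$ shows that $\beta\ge u\ln\frac1{1-t}>0$.

The case $l=0$ holds because $a>0$. For $l=1$, we have
$$w_1=t\big(1+\ln(1/t)\big)\le x\big(1+\ln(1/x)\big)=1-\Lambda(z).$$
By the series for $\Lambda$, it therefore suffices to show that
$$z^{k-2}(1+k\sigma)<\tfrac12+\tfrac z6+\tfrac{z^2}{12}. \tag{10}$$

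The inequality $U(x)\ge U(0)=0$, together with $d\ge3$, gives $\frac1k\sum_{i=0}^{k-1}z^i\le\frac13(1+2z^{k-1})$. Subtracting $z^{k-1}$ and dividing by $1-z$ yields
$$\frac{\sum_{i=1}^{k-1}iz^i}{\sum_{i=1}^{k-1}z^i}\le\frac k3. \tag{11}$$
The left side equals $k/2-(\ln M)'(\sigma)$, where $M(s)=\sinh((k-1)s/2)/\sinh(s/2)$. By Euler's product, $M(s)=(k-1)\prod_i(1+s^2/c_i^2)$ with real $c_i$. Hence
$$(\ln M)'(\sigma)\le\sigma(\ln M)''(0)=\sigma k(k-2)/12.$$
So (11) implies $(k-2)\sigma\ge2$. For $k=4$, (11) reads $5z^2+2z\le1$, which also gives $z<0.3$.

On the range $(k-2)\sigma\ge2$, the ratio of the left side of (10) to the right side increases with $z$. Indeed, the derivative of its logarithm with respect to $\ln z$ is at least $k-2-1/\sigma-2/3>0$. So it suffices to check the endpoints.

- For $k\ge5$ and $z=\exp(-2/(k-2))$, the left side is at most $\frac{13}3\exp(-2)<0.59$, and the right side exceeds $0.6$.
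- For $k=4$ and $z=0.3$, the left side is below $0.53$, and the right side exceeds $0.55$.

This proves (10), and with it (9).

**Step 3.** We use the rank formula of [10, Theorem 1.1].

*Let $G_c,G_r$ be the generating functions of two laws on the nonnegative integers with positive means and finite third moments. Draw the column and row degrees of a binary matrix from these laws, conditioned on equal sums, and choose the matrix uniformly given its degrees. Then its nullity per column converges in probability to $\max_{0\le q\le1}\Phi(q)$, where*
$$\Phi(q)=G_c\Big(1-\frac{G_r'(q)}{G_r'(1)}\Big)-\frac{G_c'(1)}{G_r'(1)}\Big(1-G_r(q)-(1-q)G_r'(q)\Big). \tag{12}$$

The same limit holds for a configuration model whose empirical degree laws and means converge to these. Indeed, changing $o(n)$ half-edges changes the rank by $o(n)$ under the natural coupling. Conditioning on a simple graph is harmless, since that event has probability bounded below and the rank is concentrated by Azuma's inequality.

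Take the $(d,k)$-regular configuration model, with entries reduced modulo two. A binary matrix has the same rank over $\mathbb F$ as over the binary field. So $\Delta$ is the expected nullity of the submatrix with rows $\mathcal R$ and columns $\mathcal E$.

Given its degrees, this submatrix is again a configuration model. It has $pn+o(n)$ columns, and its limiting laws are
$$G_c(s)=(1-\theta+\theta s)^d,\qquad G_r(q)=(1-p+pq)^k.$$
Substitution gives $p\Phi(q)=U(p(1-q))$. The ensemble average of $\Delta/n$ therefore tends to $D_{d,k}(\theta,p)$. Some matrix does at least as well as the average, which proves part 3. ∎

### E. Proof of Theorem 3

For $p>p^*_{d,k}$, every maximizer $x$ of $U$ is positive. It satisfies $x=py^{d-1}\le((k-1)x)^2$, so $x\ge(k-1)^{-2}$. By compactness, a positive maximizer also exists at $p=p^*_{d,k}$. Since $x\le p<1$, both (8) and (9) apply.

Choose $l_0>k$ with $w_k+\beta(l_0-k)>3$. As $\rho\to1$, $(1-\rho^{l-k})/(1-\rho)$ tends to $l-k$. By the strictness in (9), there are $\kappa\in(0,1)$ and $\rho_0<1$ such that, for $\rho\ge\rho_0$ and $l\le l_0$,
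$$w_l\le w_k+\beta\,\frac{1-\rho^{l-k}}{1-\rho}-\kappa\,\mathbb 1\{l\ne k\}, \tag{13}$$
and the right side exceeds $1$ at $l=l_0$. The right side increases for $l\ge l_0$, while $w_l\le1$. So (13) holds for all $l$.

For an additive encoder, let $\Omega_l$ be the fraction of outputs with effective length $l$, and let $\delta=0$. For an arbitrary encoder, let $\Omega_l=\frac1m\sum_j\mathbf P_l(e_j)$ and $\delta=\delta_Q(t)$. Write $\Omega(\rho)=\sum_l\Omega_l\rho^l$ and $R=m/n$. Theorem 1, (8) and (13) give
$$R\Big[\frac{\beta(\Omega(\rho)-\rho^k)}{\rho^k(1-\rho)}+\kappa(1-\Omega_k)\Big]\le\frac\Delta n-D_{d,k}(1,p)+\Big(R-\frac dk\Big)w_k+\delta(1+R).$$

The right side is at most $2\delta+o(1)$. By Proposition 1, the average correlation is at most the mean of $\Omega(\rho)$ over the two encoders. This proves both upper bounds. When $\delta=0$, it also shows that correlation $\rho^k-o(1)$ forces $\Omega_k\to1$ for both encoders.

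Conversely, let both agents use the encoder from part 3 of Theorem 2. Their correlation is at least $\rho^k$, for every $Q$. ∎

### F. Proof of Theorem 4

**Step 1.** Let $\mu$ be the distribution used by one agent, and put $t=1-\rho$. Define $\Omega$ and $\delta$ as in Appendix E, averaging over $\mu$.

Replace $m$ by a Poisson number of draws with mean $m$. Each draw changes the equivocation by at most one, so $\Delta$ changes by at most $\sqrt m$.

The new experiment is equivalent to Definition 2, with $p=1$ and $M$ copies of each function $e$ in the support of $\mu$. Each copy is received with probability $1-\exp(-m\mu(e)/M)$. Apply Theorem 1 and part 2 of Lemma 1, and let $M\to\infty$. This gives
$$\Delta\ge n\big(1-\Lambda(\rho)\big)-m\big(1-\Omega(\rho)\big)-\delta(n+m)-\sqrt m .$$
By Fano's inequality, $\Delta=o(n)$. So
$$\limsup\Omega(\rho)\le1-\frac{1-\Lambda(\rho)}\alpha+2\delta.$$
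Proposition 1 completes the converse.

**Step 2.** Put $B(q)=\alpha-1+\Lambda(q)$. Let $b(q)=\sum_lb_lq^l$ be a nonconstant polynomial with nonnegative coefficients and $b\le B$ on $[0,1]$. We show that the correlation $b(\rho)/\alpha$ is achievable.

Suppose the decoder receives $(b_l+o(1))n$ sums of $l$ independently and uniformly chosen symbols, for each $l$. Formula (12) applies, with Poisson column degrees of mean $b'(1)$ and $G_r=b/b(1)$. It gives
$$\Phi(q)=\exp(-b'(q))-b(1)+b(q)+(1-q)b'(q).$$
Its derivative is $b''(q)\big(1-q-\exp(-b'(q))\big)$. The last factor is nonnegative at $0$ and negative at $1$. So some maximizer satisfies $\exp(-b'(q))=1-q$; this includes the case $b''\equiv0$, where $\Phi$ is constant. At that point,
$$\Phi(q)=1-\Lambda(q)-b(1)+b(q)\le\alpha-b(1).$$

A binary matrix of nullity $c$, extended by $c+s$ uniform binary rows, fails to have full column rank with probability at most $2^{-s}$. Hence $(\alpha-b(1)+o(1))n$ such rows complete the decoding.

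Let $\mu$ mix the short sums and the uniform rows in these proportions, and let both agents use the same functions. By Proposition 1, the correlation is at least $b(\rho)/\alpha-o(1)$.

**Step 3.** It remains to find such a polynomial with $b(\rho)=B(\rho)$. The coefficients $B_l$ of $B$ are nonnegative. Let $I$ take the value $l$ with probability $B_l\rho^l/B(\rho)$. Put $\ell=\mathbb EI>0$ and $k=\lfloor\ell\rfloor$, and define
$$b(q)=B(\rho)\Big[(k+1-\ell)(q/\rho)^k+(\ell-k)(q/\rho)^{k+1}\Big].$$
For $q>0$, the piecewise linear interpolation of $l\mapsto(q/\rho)^l$ is convex. Jensen's inequality gives
$$b(q)\le B(\rho)\,\mathbb E(q/\rho)^I=B(q),$$
with equality at $q=\rho$. So $B(\rho)/\alpha$ is achievable, and this is the claimed value.

For $\alpha=1$, take instead the partial sums of $\Lambda$ as $b$, and let their degree grow slowly with $n$. These codes do not depend on $\rho$, and they attain $\Lambda(\rho)$ for every $\rho$. ∎
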